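# A Short Proof of Gradient Convergence for the Deep BSDE Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Tang stated an $O(K^{-1/4})$ bound on the expected gradient norm after $K$ steps of randomized stochastic gradient descent in the deep BSDE method, for sigmoid networks with bounded parameters and a Lipschitz driver. This paper gives a short proof of their inequality, with two hypotheses added to the printed ones: the derivative of the driver in $(y,z)$ is Lipschitz, and the discrete forward process and terminal value have finite fourth moments. Examples show that if either is omitted, one of the two constants in the inequality can be infinite. The proof rests on one number that controls a map, its Jacobian and the Lipschitz constant of that Jacobian. This number satisfies a linear inequality along the Euler scheme, and both constants are moments of it.

**Keywords** BSDEs, Deep learning, Stochastic gradient descent, Nonconvex stochastic programming

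**2020 MR Subject Classification** 62L20, 90C26, 65C30

## 1 Introduction

Neural networks are now a common tool for high-dimensional parabolic equations. The deep BSDE method of E, Han and Jentzen [1] represents the solution by a backward stochastic differential equation (BSDE for short), parametrizes the initial value and the control by networks, and minimizes the terminal mismatch by stochastic gradient descent. Han and Long [4] showed that, under suitable hypotheses, a small loss on a fine grid implies an accurate solution.

Wang and Tang [10] studied the training itself. Their main result, [10, Theorem 4.2], bounds the mean square gradient of the loss at a randomly selected iterate. Its optimization part is the argument of Ghadimi and Lan [3]. The work lies in producing two constants: a Lipschitz constant $M$ for the gradient of the loss, and a bound $D$ on the variance of the sampled gradient. In [10] these are treated in separate lemmas. The arguments use network estimates adapted from [6], an expansion of the differentiated scheme, a comparison with the exact BSDE, and the Burkholder–Davis–Gundy and Gronwall inequalities.

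The shortest earlier route to $M$ and $D$ that we know is a lemma of Ji and Ma [7, Lemma 2.3], proved for a study of learning rates. They derive recursions for the first and second parameter derivatives of the scheme, and carry pathwise polynomial bounds through these two recursions and the scheme itself. They need a twice continuously differentiable driver and moments of all orders. In return they allow drivers of polynomial growth, which neither [10] nor the present paper covers. Propagation of smoothness constants through compositions also appears in Herrera, Krach and Teichmann [5] and Roulet and Harchaoui [9].

We share the pathwise viewpoint of [7] and use the chain rule as in [5, 9]. The simplification comes from measuring a map $F$ of the parameters by
$$[\![F]\!]=\max\big\{\sup|F|,\ \sup|\nabla F|,\ (\operatorname{Lip}\nabla F)^{1/2}\big\}.$$
Such a weighting is familiar from the homogeneous norms of rough path theory [2]. Here the square root makes the chain rule a *linear* inequality, which handles both a network and an Euler step. The three recursions of [7] become the single scalar inequality (4.2), and $M$ and $D$ are a third and a fourth moment of one random variable. The proof needs no recursion for derivatives, no second derivative of the driver and no stochastic calculus.

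The statement in [10] needs a correction, because its printed hypotheses do not imply that $M$ and $D$ are finite. We add that the derivative of the driver in $(y,z)$ is Lipschitz, and that the discrete forward process and terminal value have fourth moments. In general, "Lipschitz" cannot be replaced by "Hölder", and the exponent four cannot be lowered. The additions serve only to make $M$ and $D$ finite. The inequality is that of [10], with the same range of learning rates.

Section 2 describes the algorithm, and Section 3 recalls the Ghadimi–Lan bound. Section 4 proves the main result (Theorem 4.1). Section 5 gives the two counterexamples. The Appendix proves the bound of Section 3 and adds a supplement on dependence on the time grid.

## 2 The Deep BSDE Algorithm

Throughout, $|\cdot|$ is the Euclidean norm of a vector or of the entries of a matrix, and $\|\cdot\|_p$ is the $L^p(\Omega)$ norm. For maps of the parameter $\theta$, the symbols $\nabla$ and $\operatorname{Lip}$ denote the Jacobian and the Lipschitz constant in $\theta$.

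### 2.1 The equation

Let $W$ be a $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$. Consider
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=\xi\in\mathbb R^q,$$
$$dY_t=-f(t,X_t,Y_t,Z_t)\,dt+Z_t\,dW_t,\qquad Y_T=g(X_T),$$
where $Y$ takes values in $\mathbb R^r$ and $Z$ in $\mathbb R^{r\times d}$. The functions $f,g$ are continuous and $b,\sigma$ are continuously differentiable. The nonlinear Feynman–Kac formula links this system to a semilinear parabolic equation [8], but we shall not need that link.

### 2.2 The scheme and its training

Fix a grid $0=t_0<\dots<t_N=T$, and put $\Delta t_n=t_{n+1}-t_n$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. From now on $X_n$ denotes the Euler approximation
$$X_0=\xi,\qquad X_{n+1}=X_n+b(t_n,X_n)\Delta t_n+\sigma(t_n,X_n)\Delta W_n .$$
Any other forward scheme will do, provided that $X_n$ is $\mathcal F_{t_n}$-measurable and does not depend on the network parameters.

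Let $V_n(\theta,x)\in\mathbb R^{r\times d}$, $0\le n<N$, be feedforward networks with input $x$, sigmoid activation $s(v)=(1+e^{-v})^{-1}$ and an affine output layer. Each has at least one hidden layer; depths and widths are otherwise arbitrary, and biases are optional. The initial value $U(\theta)\in\mathbb R^r$ is either such a network evaluated at $\xi$ or a free parameter. The vector $\theta\in\mathbb R^\rho$ lists the parameters of $U,V_0,\dots,V_{N-1}$ in separate blocks. Set $Z_n(\theta)=V_n(\theta,X_n)$ and
$$Y_0=U,\qquad Y_{n+1}=Y_n-f(t_n,X_n,Y_n,Z_n)\Delta t_n+Z_n\Delta W_n. \tag{2.1}$$
The sample loss, its gradient and the expected loss are
$$\phi(\theta)=|Y_N(\theta)-g(X_N)|^2,\qquad \Phi(\theta)=\nabla\phi(\theta),\qquad \psi(\theta)=\mathbb E\,\phi(\theta).$$

**Algorithm (randomized stochastic gradients).** Let $\Phi^1,\dots,\Phi^K$ be copies of $\Phi$ computed from independent Brownian paths. Starting from a point $\theta^1$ independent of these paths, put
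$$\theta^{k+1}=\theta^k-\gamma_k\Phi^k(\theta^k),\qquad k=1,\dots,K. \tag{2.2}$$
Return $\theta^R$, where $R\in\{1,\dots,K\}$ is drawn independently of everything else.

## 3 The Nonconvex Stochastic Gradient Bound

Let $\mathcal K\subset\mathbb R^\rho$ be open and convex, and let $\psi^*$ be a lower bound for $\psi$ on $\mathcal K$, such as its infimum.

**Assumptions A** The function $\psi$ is finite and differentiable on $\mathcal K$. There are finite constants $M>0$ and $D\ge0$ such that, for all $\theta,\theta'\in\mathcal K$,
$$\mathbb E\Phi(\theta)=\nabla\psi(\theta),\qquad \mathbb E|\Phi(\theta)-\nabla\psi(\theta)|^2\le D,\qquad |\nabla\psi(\theta)-\nabla\psi(\theta')|\le M|\theta-\theta'|.$$

The learning rates and the law of $R$ are chosen so that
$$0<\gamma_k\le\frac2M,\qquad \mathbb P(R=k)=\frac{2\gamma_k-M\gamma_k^2}{\sum_{j=1}^K(2\gamma_j-M\gamma_j^2)}, \tag{3.1}$$
where the denominator is assumed to be nonzero.

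**Theorem 3.1** (Ghadimi and Lan [3]) *Suppose that Assumptions A and (3.1) hold, and that $\theta^1,\dots,\theta^{K+1}\in\mathcal K$ almost surely. Then*
$$\mathbb E|\nabla\psi(\theta^R)|^2\le\frac{M}{\sum_{k=1}^K(2\gamma_k-M\gamma_k^2)}\Big[\frac{2(\mathbb E\psi(\theta^1)-\psi^*)}{M}+D\sum_{k=1}^K\gamma_k^2\Big]. \tag{3.2}$$

The proof takes a few lines and is included in the Appendix.

## 4 Gradient Convergence for the Deep BSDE Algorithm

Fix $\ell>0$ and take $\mathcal K=(-\ell,\ell)^\rho$. The letter $C$ denotes finite deterministic constants, which may depend on the data, the grid, the architecture and $\ell$.

### 4.1 Compositions and networks

For a $C^1$ map $F$ from $\mathcal K$ to a Euclidean space, let $[\![F]\!]$ be the least $\lambda\in[0,\infty]$ such that, on $\mathcal K$,
$$|F|\le\lambda,\qquad |\nabla F|\le\lambda,\qquad \operatorname{Lip}\nabla F\le\lambda^2 .$$
Since $\mathcal K$ is convex, $F$ is then $\lambda$-Lipschitz. The definition also gives $[\![(F,G)]\!]\le[\![F]\!]+[\![G]\!]$.

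**Lemma 4.1** *Let $h$ be $C^1$ on an open convex set containing $0$ and $F(\mathcal K)$. Suppose that its Jacobian is bounded by $A\ge1$ and is $A$-Lipschitz. Then*
$$[\![h\circ F]\!]\le|h(0)|+2A[\![F]\!].$$

**Proof** Put $\lambda=[\![F]\!]$. Then $|h\circ F|\le|h(0)|+A\lambda$. In the product $\nabla(h\circ F)=(\nabla h\circ F)\nabla F$, the first factor is bounded by $A$ and is $A\lambda$-Lipschitz. The second is bounded by $\lambda$ and is $\lambda^2$-Lipschitz. So the product is bounded by $A\lambda$, and its Lipschitz constant is at most $2A\lambda^2\le(2A\lambda)^2$. ∎

**Lemma 4.2** *There is a constant $\kappa$ such that, for all $n<N$ and $x\in\mathbb R^q$,*
$$[\![U]\!]\le\kappa,\qquad [\![V_n(\cdot,x)]\!]\le\kappa(1+|x|). \tag{4.1}$$

**Proof** The first bound holds because $U$ is smooth on $\mathbb R^\rho$ and $\mathcal K$ is bounded.

For the second, let $a(\theta,x)\in\mathbb R^m$ be the first hidden layer of $V_n$ before activation. Then $V_n(\theta,x)=H(\theta,s(a(\theta,x)))$ with $H$ smooth. Since $s,s',s''$ are bounded, the map $h(\theta,a)=H(\theta,s(a))$ has bounded first and second derivatives on $\mathcal K\times\mathbb R^m$. The map $F(\theta)=(\theta,a(\theta,x))$ is linear and satisfies $[\![F]\!]\le C(1+|x|)$. Apply Lemma 4.1 to $h\circ F$. ∎

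### 4.2 The main theorem

The hypotheses of [10] are the following. Item (i) will not be used.

**Assumptions B**

(i) The forward equation has a unique strong solution.

(ii) The driver $f$ is differentiable in $(y,z)$, and $|\nabla_{y,z}f|\le L$.

(iii) The driver $f$ is $L$-Lipschitz in $(t,x,y,z)$.

(iv) The parameters stay bounded: $\theta^1,\dots,\theta^{K+1}\in\mathcal K$ almost surely.

(v) The learning rates and $R$ satisfy (3.1), with $M$ a Lipschitz constant of $\nabla\psi$ on $\mathcal K$.

We add two conditions, which Section 5 shows cannot be omitted.

**Assumptions C**

(i) For every $(t,x)$, the map $\nabla_{y,z}f(t,x,\cdot,\cdot)$ is $L$-Lipschitz.

(ii) The variables $X_0,\dots,X_{N-1}$ and $g(X_N)$ belong to $L^4$.

Condition C(ii) is automatic for the Euler scheme when $b,\sigma,g$ have polynomial growth, since these variables are then bounded by polynomials in $|\Delta W_0|,\dots,|\Delta W_{N-1}|$.

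**Lemma 4.3** *Under B(ii), B(iii) and Assumptions C, we have $[\![Y_N]\!]\in L^4$.*

**Proof** Fix a sample path. By (2.1), $Y_{n+1}=h_n(Y_n,Z_n)$, where
$$h_n(y,z)=y-f(t_n,X_n,y,z)\Delta t_n+z\Delta W_n .$$
By B(iii), $|h_n(0,0)|\le C(1+|X_n|)$. By B(ii) and C(i), Lemma 4.1 applies to $h_n$ with $A=C(1+|\Delta W_n|)$. Together with (4.1), it gives
$$[\![Y_{n+1}]\!]\le C\,(1+|\Delta W_n|)\,\big(1+|X_n|+[\![Y_n]\!]\big). \tag{4.2}$$
The last factor is $\mathcal F_{t_n}$-measurable, because the suprema defining $[\![Y_n]\!]$ may be taken over rational points. It is therefore independent of $\Delta W_n$. Since $[\![Y_0]\!]\le\kappa$, induction and C(ii) finish the proof. ∎

**Theorem 4.1** *Consider the algorithm of Subsection 2.2.*

*(a) Under B(ii), B(iii) and Assumptions C, Assumptions A hold on $\mathcal K$ with the finite constants*
$$M=4\,\mathbb E\Lambda^3,\qquad D=4\,\mathbb E\Lambda^4,\qquad\text{where }\Lambda=1+[\![Y_N]\!]+|g(X_N)|.$$

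*(b) Let $M,D$ be these or any other constants for which Assumptions A hold on $\mathcal K$. Under B(iv) and B(v),*
$$\mathbb E|\nabla\psi(\theta^R)|^2\le\frac{M}{\sum_{k=1}^K(2\gamma_k-M\gamma_k^2)}\Big[\frac{2(\mathbb E\psi(\theta^1)-\psi^*)}{M}+D\sum_{k=1}^K\gamma_k^2\Big].$$

**Proof** By Lemma 4.3 and C(ii), $\Lambda\in L^4$. The residual $F=Y_N-g(X_N)$ satisfies $[\![F]\!]\le\Lambda$. Since $\phi=|F|^2$ and $\Phi=2(\nabla F)^{\mathsf T}F$, we have, on $\mathcal K$,
$$\phi\le\Lambda^2,\qquad |\Phi|\le2\Lambda^2,\qquad \operatorname{Lip}\Phi\le2\Lambda^2+2\Lambda^3\le4\Lambda^3 .$$
The first two bounds and dominated convergence show that $\psi$ is finite and differentiable, with $\nabla\psi=\mathbb E\Phi$. The second bound gives $\mathbb E|\Phi-\nabla\psi|^2\le\mathbb E|\Phi|^2\le4\mathbb E\Lambda^4$. The third gives $\operatorname{Lip}\nabla\psi\le4\mathbb E\Lambda^3$. This proves (a), and (b) follows from Theorem 3.1. ∎

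For deterministic $\theta^1$, part (b) is the inequality of [10, Theorem 4.2], with the number of iterations written as $K$ throughout.

**Remark 4.1** Take $\gamma_k=\gamma=\min\{1/M,\,c/\sqrt K\}$ with $c>0$, and put $\delta=\mathbb E\psi(\theta^1)-\psi^*$. Since $2\gamma-M\gamma^2\ge\gamma$,
$$\mathbb E|\nabla\psi(\theta^R)|^2\le\frac{2\delta}{K\gamma}+MD\gamma\le\frac{2M\delta}{K}+\Big(\frac{2\delta}{c}+cMD\Big)\frac1{\sqrt K}.$$
If B(iv) holds with $\ell$ independent of $K$, this gives $\mathbb E|\nabla\psi(\theta^R)|=O(K^{-1/4})$.

**Remark 4.2** Assumption B(iv) is restrictive, because the Gaussian increments are unbounded. A standard cutoff gives two versions of the result without it (compare [7, Subsection 2.4]).

Let $\chi:\mathbb R^\rho\to\mathbb R^\rho$ be smooth, compactly supported and equal to the identity on $\mathcal K$. Give the networks the weights $\chi(\theta)$. Lemma 4.2 then holds on all of $\mathbb R^\rho$: in its proof use $F(\theta)=(\chi(\theta),a(\chi(\theta),x))$ and a cube containing the range of $\chi$. The later steps do not use boundedness of $\mathcal K$. So, under the hypotheses of part (a), Theorem 4.1 holds for the loss $\psi\circ\chi$ on $\mathbb R^\rho$, with some constants $M',D'$ and no condition on the iterates.

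Now let $\theta^1\in\mathcal K$. The modified and original runs agree until the first index $\tau$ with $\theta^\tau\notin\mathcal K$. Hence, if (3.1) holds with $M'$, the original algorithm satisfies the bound (3.2) for $\mathbb E\big[|\nabla\psi(\theta^R)|^2\mathbf 1_{\{R<\tau\}}\big]$, with constants $M',D'$ and $\psi^*=\inf_{\mathbb R^\rho}\psi$.

## 5 Two Examples

In [10], the derivatives of $f$ are handled as constants in formula (4.9), and the network estimates come from a theorem that assumes bounded inputs. The following examples show that Lemmas 4.2 and 4.1 of [10], which assert the existence of $M$ and $D$, fail under the printed conditions on the coefficients. Both examples satisfy B(i)–(iii) and work for every $\ell>0$.

**Example 5.1** (No finite $M$) Let $q=d=r=1$, $b=0$, $\sigma=1$ and $g\equiv-1$. For $0<\alpha<1$, put
$$f(t,x,y,z)=-\int_0^y\min\{|v|^\alpha,1\}\,dv .$$
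Then C(ii) holds, and $\nabla_{y,z}f$ is $\alpha$-Hölder.

Set all parameters to zero except one output parameter of $U$. Along this line $Z_n=0$, and $u=U(\theta)$ is a linear coordinate. For small $u\ge0$, the $Y_n$ are deterministic and nonnegative, and
$$\frac{d\psi}{du}=2(1+Y_N)\prod_{n<N}\big(1+\Delta t_n\min\{Y_n^\alpha,1\}\big)\ge2+2\Delta t_0\,u^\alpha .$$
At $u=0$ the derivative equals $2$. Thus $\nabla\psi$ is not Lipschitz in any neighbourhood of the origin.

**Example 5.2** (No finite $D$) Let $q=2$, $d=r=1$, $T=N=3$, $t_n=n$ and $\xi=0$. Put
$$b(t,x)=(0,e^{x_1^2/8})^{\mathsf T},\qquad \sigma=(1,0)^{\mathsf T},\qquad f(t,x,y,z)=-x_2,\qquad g=0 .$$
Then C(i) holds. The Euler scheme gives $X_1=(W_1,1)$ and $X_2=(W_2,G)$, where $G=1+e^{W_1^2/8}$. The variable $G$ lies in $L^p$ exactly when $p<4$. So C(ii) holds with any smaller exponent in place of four, and $\psi$ is finite.

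Give the weights of $V_2$ after its first layer a small positive value, and set all other parameters to zero. Then $U=Z_0=Z_1=0$, and $Z_2$ is a constant $z$. The derivative of $Z_2$ with respect to a first-layer weight multiplying $x_2$ is $cG$ for some $c>0$. The corresponding component of $\Phi$ is
$$2c\,(1+G+z\Delta W_2)\,G\,\Delta W_2 .$$
Its second moment is $4c^2\,\mathbb E\big[G^2((1+G)^2+3z^2)\big]\ge4c^2\,\mathbb EG^4=\infty$.

## 6 Appendix

**Proof of Theorem 3.1** We follow [3], and may assume that $\mathbb E\psi(\theta^1)<\infty$. Since $\mathcal K$ is convex and $\nabla\psi$ is $M$-Lipschitz, (2.2) gives
$$\psi(\theta^{k+1})\le\psi(\theta^k)-\gamma_k\langle\nabla\psi(\theta^k),\Phi^k(\theta^k)\rangle+\frac M2\gamma_k^2|\Phi^k(\theta^k)|^2 .$$
Conditionally on $\theta^k$, the vector $\Phi^k(\theta^k)$ has mean $\nabla\psi(\theta^k)$ and second moment at most $|\nabla\psi(\theta^k)|^2+D$. Therefore
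$$(2\gamma_k-M\gamma_k^2)\,\mathbb E|\nabla\psi(\theta^k)|^2+2\,\mathbb E\psi(\theta^{k+1})\le2\,\mathbb E\psi(\theta^k)+MD\gamma_k^2 .$$
All terms are nonnegative and, by induction, finite. Sum over $k$, use $\psi(\theta^{K+1})\ge\psi^*$, and divide by $\sum_k(2\gamma_k-M\gamma_k^2)$. By (3.1), the result is (3.2). ∎

The constants in Theorem 4.1(a) depend on the grid. The statement of [10, Theorem 4.2] makes no claim of uniformity in the grid, and nothing above relies on it. It does, however, follow under the same hypotheses from the usual stability estimate for Euler schemes, in the spirit of [10].

**Proposition 6.1** *Under the hypotheses of Theorem 4.1(a), $M$ and $D$ can be chosen to depend only on $T$, $L$, $|f(0,0,0,0)|$, the constant $\kappa$ in (4.1), and an upper bound for $\mu=\max_{n<N}\|X_n\|_4+\|g(X_N)\|_4$.*

Each $V_n$ involves only its own block of $\theta$. So $\kappa$ is independent of $N$ when $\ell$ and the architecture of the subnetworks are fixed.

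**Proof** In this proof, $C$ depends only on the listed quantities. For a vector $\eta$ and a matrix $\beta$, both $\mathcal F_{t_n}$-measurable, the Gaussian moments give
$$\mathbb E\big[|\eta+\beta\Delta W_n|^4\,\big|\,\mathcal F_{t_n}\big]\le|\eta|^4+6\Delta t_n|\eta|^2|\beta|^2+3\Delta t_n^2|\beta|^4\le(|\eta|^2+3\Delta t_n|\beta|^2)^2 .$$
Hence $\|\eta+\beta\Delta W_n\|_p^2\le\|\eta\|_p^2+3\Delta t_n\|\beta\|_p^2$ for $p=4$. The same holds for $p=2$ by orthogonality.

Let $p\in\{2,4\}$, and suppose that adapted sequences satisfy
$$\eta_{n+1}=\eta_n-\alpha_n\Delta t_n+\beta_n\Delta W_n,\qquad \|\eta_0\|_p,\ \|\beta_n\|_p\le c,\qquad \|\alpha_n\|_p\le L\|\eta_n\|_p+c .$$
The martingale part has $L^p$ norm at most $c\sqrt{3T}$, so the discrete Gronwall inequality yields
$$\|\eta_n\|_p\le(1+T+\sqrt{3T})\,e^{LT}c. \tag{6.1}$$

Write $P_n=(Y_n,Z_n)$. Apply (6.1) with $p=4$ to (2.1) and to its derivative in $\theta$, using (4.1). This gives $\|Y_n(\theta)\|_4+\|\nabla Y_n(\theta)\|_4\le C$ on $\mathcal K$. The same bound holds for $Z_n$ by (4.1). Integrating along segments, we see that $Y_n$ and $Z_n$ are $C$-Lipschitz as maps from $\mathcal K$ to $L^4$.

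Next take $p=2$ and $\eta_n=\nabla Y_n(\theta)-\nabla Y_n(\theta')$, so that $\beta_n=\nabla Z_n(\theta)-\nabla Z_n(\theta')$. By (4.1), $\|\eta_0\|_2$ and $\|\beta_n\|_2$ are at most $C|\theta-\theta'|$. By B(ii) and C(i),
$$|\alpha_n|\le L|\eta_n|+L|\beta_n|+L\,|P_n(\theta)-P_n(\theta')|\,|\nabla P_n(\theta')| .$$
The last term has $L^2$ norm at most $C|\theta-\theta'|$ by the Cauchy–Schwarz inequality. Thus (6.1) gives $\|\eta_N\|_2\le C|\theta-\theta'|$.

Finally, $\Phi=2(\nabla Y_N)^{\mathsf T}(Y_N-g(X_N))$. The Cauchy–Schwarz inequality now gives $\mathbb E|\Phi(\theta)|^2\le C$ and $\mathbb E|\Phi(\theta)-\Phi(\theta')|\le C|\theta-\theta'|$, as required. ∎
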